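# Hidden-State Stochastic Gradient Langevin Dynamics Learns Sparse Models from Exponentially Less Data than DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that ordinary noisy stochastic gradient descent, with isotropic Gaussian noise and weight decay, can learn privately from a number of records that is polylogarithmic in the dimension, provided only its last iterate is released. For smooth convex losses on the $\ell_1$ ball of $\mathbb R^p$, we write the weights as an average of softmax heads and run stochastic gradient Langevin dynamics (DP-SGLD) on the resulting non-convex objective. After polynomially many steps, with any batch size, the last iterate is $(\epsilon,\delta)$-differentially private and has excess risk $\tilde O(\log p/\sqrt{n\epsilon})$, however long training continues. Releasing only some of the heads gives $\tilde O(\log p/(n\epsilon)^{2/3})$, which in high dimension is optimal among all private algorithms up to logarithmic factors. For logistic regression, $O(\log^2p)$ records therefore suffice, whereas DP-SGD with composition needs $\Omega(\sqrt p)$ records for every architecture.

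## 1. Introduction

Differential privacy limits what a trained model reveals about any one record. The usual way to obtain it is DP-SGD (Abadi et al., 2016), which adds Gaussian noise to each gradient step and sums the privacy costs of the steps. This accounting protects the whole trajectory, even when only the final model is published.

Following Feldman et al. (2018) and Chourasia et al. (2021), Ryffel, Bach and Pointcheval (2022) proposed to hide the trajectory, as multi-party computation does, and to account only for the last iterate of DP-SGLD. They reported better accuracy than DP-SGD on logistic regression and asked for guarantees beyond smooth strongly convex objectives. Ye and Shokri (2022) pointed out a gap in their minibatch argument, and we use none of their theorems. Convergent privacy bounds for convex losses are now well developed (Ye and Shokri, 2022; Altschuler and Talwar, 2022; Bok et al., 2024).

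These bounds leave open whether hiding the trajectory lets noisy SGD learn from substantially less data. In the Euclidean convex settings they cover, DP-SGD with composition is already optimal up to logarithms (Bassily et al., 2014). For non-convex losses, the Langevin diffusion converges to the exponential mechanism (see Ganesh et al., 2022), but it may take exponential time to do so.

**Contributions.** We prove that the gain can be exponential, in polynomial time, on logistic regression. The update rule of DP-SGLD is unchanged, and only the parametrization of the model differs.

- We bound the Rényi privacy loss of the last iterate on a non-convex softmax model. After a polynomial burn-in, the bound does not depend on the dimension, the batch size or the number of steps (Theorem 3.1).
- We derive excess risk bounds that are logarithmic in the dimension (Theorem 4.1), and reach the optimal rate by releasing only some heads (Theorem 4.2).
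- We compare with DP-SGD, which needs $\Omega(\sqrt p)$ records on the same task for any architecture and any number of passes (Theorem 5.1).

The rate $(n\epsilon)^{-2/3}$ was first attained by private Frank–Wolfe methods (Talwar et al., 2015; Asi et al., 2021), which call a private selection mechanism at each step. To our knowledge, no such guarantee was known for gradient descent with Gaussian noise. Our model is a mean-field particle system with convex energy. The functional inequalities of Wang (2024) and Chewi et al. (2024) for such systems do not give a dimension-free privacy bound, because their constants deteriorate with the one-particle mixing time or the inverse temperature. Other borrowed techniques are credited where they are used.

## 2. Preliminaries

Datasets $\mathcal D=(x_1,\dots,x_n)$ and $\mathcal D'$ are neighbors if they differ in one record. We assume $n,p\ge2$. The letters $c,C,C_0,\dots$ denote positive absolute constants, and $\gamma$ is the standard Gaussian measure of the relevant dimension.

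**Definition 2.1** (Rényi differential privacy; Mironov, 2017). Let $R_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\mathbb E_\nu(d\mu/d\nu)^\alpha$. An algorithm $\mathcal A$ is $(\alpha,\varepsilon)$-RDP if $R_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\varepsilon$ for all neighbors.

We write $\bar R_\alpha(\mu,\nu)=\max\{R_\alpha(\mu\|\nu),R_\alpha(\nu\|\mu)\}$.

**Proposition 2.1** (Mironov, 2017). An $(\alpha,\varepsilon)$-RDP algorithm is $(\varepsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-differentially private. Moreover, for $\alpha\ge2$,
$$\bar R_\alpha(\mu_1,\mu_4)\le\frac94\sum_{i=1}^3\bar R_{4\alpha}(\mu_i,\mu_{i+1}).\tag{1}$$

Inequality (1) follows by applying twice the weak triangle inequality $R_\alpha(\mu\|\nu)\le\frac{\alpha-1/2}{\alpha-1}R_{2\alpha}(\mu\|\rho)+R_{2\alpha-1}(\rho\|\nu)$.

Let $\mathcal C=\{w\in\mathbb R^p:\|w\|_1\le1\}$.

**Definition 2.2** (Regularity). A function $F$ is $A$-regular if it is $C^3$ near $\mathcal C$ and
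$$|\nabla^jF(w)[y_1,\dots,y_j]|\le A\|y_1\|_1\cdots\|y_j\|_1\qquad(w\in\mathcal C,\ j=1,2,3).$$

Throughout, every loss $\ell(\cdot,x)$ is convex and $1$-regular. For features $\mathbf x\in[-1,1]^p$ and labels $|y|\le1$, this covers the logistic loss $\log(1+e^{-y\langle w,\mathbf x\rangle})$ and the square loss $\frac14(\langle w,\mathbf x\rangle-y)^2$. We set $\mathcal L_{\mathcal D}(w)=\frac1n\sum_i\ell(w,x_i)$ and $\mathcal L_{\mathcal D}^*=\min_{\mathcal C}\mathcal L_{\mathcal D}$.

**Definition 2.3** (Poincaré inequality). A law $\nu$ has Poincaré constant at most $M$ if $\operatorname{Var}_\nu f\le M\,\mathbb E_\nu\|\nabla f\|_2^2$ for all bounded $C^1$ functions $f$ with bounded gradient.

We use three standard facts (Bakry et al., 2014).

- The law $\gamma$ conditioned on a convex set has constant at most $1$.
- Adding a function of oscillation $t$ to the log-density multiplies the constant by at most $e^t$.
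- Along the Langevin diffusion with stationary law $\nu$, the density $f_t$ relative to $\nu$ satisfies $\|f_t-1\|_{L^2(\nu)}\le e^{-t/M}\|f_0-1\|_{L^2(\nu)}$.

## 3. Privacy analysis of noisy stochastic gradient descent on softmax heads

Let $v_1,\dots,v_P$ be the $P=2p$ vertices $\pm e_j$ of $\mathcal C$. Fix an inverse temperature $b\ge1$ and a number of heads $N$, and set $S=2\log(8Pb)$. The parameter is $\theta=(u_1,\dots,u_N)\in\mathbb R^d$, with $d=NP$. It defines the weights
$$w(\theta)=\frac1N\sum_{a=1}^N\phi(u_a)\in\mathcal C,\qquad\phi(u)=\sum_{j=1}^P\omega_j(u)v_j,\qquad\omega_j(u)=\frac{e^{Su_j}}{\sum_ie^{Su_i}}.$$
We train on $\tilde\ell(\theta,x)=\ell(w(\theta),x)+\frac\lambda2\|\theta\|_2^2$, with $\lambda=1/(bN)$.

> **Algorithm 1** (DP-SGLD).
> *Input:* dataset $\mathcal D$, batch size $m\in\{1,\dots,n\}$, step size $\eta$, noise variance $\sigma^2=\lambda(1-\lambda\eta/2)$.
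> Draw $\theta_0\sim\gamma$. For $k=0,\dots,K-1$, draw a fresh uniform subset $\mathcal B_k$ of $m$ indices and set
> $$\theta_{k+1}=\theta_k-\frac\eta m\sum_{i\in\mathcal B_k}\nabla\tilde\ell(\theta_k,x_i)+\sqrt{2\eta}\,\mathcal N(0,\sigma^2I_d).$$
> *Output:* $\theta_K$.

For a function $F$ on $\mathcal C$, define the Gibbs law
$$\pi_F(d\theta)\propto e^{-bNF(w(\theta))}\gamma(d\theta),$$
and write $\pi_{\mathcal D}$ when $F=\mathcal L_{\mathcal D}$. Informally, each head selects a vertex as the exponential mechanism would. A head needs a long time to find a good vertex among $P$. Composition pays for that whole search, while the last iterate pays only for the $N$ selections.

The proof has three steps. We show that the heads are nearly independent under $\pi_{\mathcal D}$, which makes $\pi_{\mathcal D}$ private. We then show that a single head mixes in polynomial time. Finally, we transfer the guarantee to the stochastic iterates. Proofs not given here are in the appendix.

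### 3.1 Privacy of the Gibbs law

Let $\operatorname{Var}_a$ denote the variance conditional on all heads except $u_a$.

**Lemma 3.1** (Tensorization). There is $C_0\ge1$ such that the following holds. Suppose that $N\ge C_0b^2$, that $F$ is $2$-regular, and that $\nabla^2F[y,y]\ge-\|y\|_1^2/(32b)$ on $\mathcal C$. Then for all $f\in L^2(\pi_F)$,
$$\operatorname{Var}_{\pi_F}f\le2\sum_{a=1}^N\mathbb E_{\pi_F}\operatorname{Var}_af.$$
In particular, if changing one head changes $f$ by at most $t$, then $\operatorname{Var}_{\pi_F}f\le Nt^2/2$.

*Sketch of proof.* The total interaction felt by one head is of order $b$, which is large. Its first-order part is a Hessian form and has a favorable sign. The remainder is of order $b^2/N$.

Concentration of a Gibbs law implies its privacy, as in Minami et al. (2016) and Gopi et al. (2022).

**Lemma 3.2** (RDP of the Gibbs law). If $N\ge C_0b^2$ and $\alpha b\le n/32$, then $R_\alpha(\pi_{\mathcal D}\|\pi_{\mathcal D'})\le4\alpha Nb^2/n^2$ for all neighbors.

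*Proof.* For $0\le s\le\alpha$, let $F_s=\mathcal L_{\mathcal D'}+s(\mathcal L_{\mathcal D}-\mathcal L_{\mathcal D'})$. This is a combination of losses with total absolute weight at most $2$ and negative weight at most $\alpha/n$, so Lemma 3.1 applies to it.

Changing one head changes $f=bN(\mathcal L_{\mathcal D}-\mathcal L_{\mathcal D'})(w(\theta))$ by at most $4b/n$. Hence $\Lambda(s)=\log\mathbb E_{\pi_{\mathcal D'}}e^{-sf}$ satisfies
$$\Lambda''(s)=\operatorname{Var}_{\pi_{F_s}}f\le V:=8Nb^2/n^2.$$
The function $\Lambda(s)-Vs^2/2$ is concave on $[0,\alpha]$ and vanishes at $0$. Therefore $(\alpha-1)R_\alpha=\Lambda(\alpha)-\alpha\Lambda(1)\le V\alpha(\alpha-1)/2$. ∎

### 3.2 Mixing in polynomial time

For $\|g\|_\infty\le1$, let $\nu_g(du)\propto e^{-b\langle g,\phi(u)\rangle}\gamma(du)$. A perturbation argument bounds its Poincaré constant by $e^{2b}$. That is too weak, because $b$ will be a power of $n$.

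**Lemma 3.3** (One head). The Poincaré constant of $\nu_g$ is at most $(Pb)^C$.

*Sketch of proof.* Raising the score of the best vertex never increases the energy. Once the other scores are $O(\sqrt{\log P})$, overtaking them costs only a polynomial factor in Gaussian measure. Larger scores can be lowered together at almost no cost in energy, since the softmax is invariant under a common shift.

We say that Algorithm 1 is *run past burn-in* if, for a sufficiently large absolute constant $C_1$,
$$\lambda\eta\le(npN)^{-C_1}\qquad\text{and}\qquad K\lambda\eta\ge(npN)^{C_1}.\tag{2}$$
Polynomially many steps suffice for (2), and there is no upper limit on $K$.

**Lemma 3.4** (Last iterate). If $N\ge C_0b^2$ and (2) holds, then $\bar R_n(\mathrm{law}(\theta_K),\pi_{\mathcal D})\le n^{-2}$ for every dataset and every batch size.

### 3.3 Privacy guarantee for DP-SGLD

**Theorem 3.1** (Dimension-free privacy). Let $\alpha\ge2$, $N\ge C_0b^2$ and $\alpha b\le n/128$. Run past burn-in with any batch size, Algorithm 1 is $(\alpha,\varepsilon)$-RDP with
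$$\varepsilon=\frac{40\,\alpha Nb^2}{n^2}.$$

*Proof.* Apply (1) to the output law on $\mathcal D$, then $\pi_{\mathcal D}$, $\pi_{\mathcal D'}$, and the output law on $\mathcal D'$. Since $4\alpha\le n$, Lemmas 3.2 and 3.4 give the bound $\frac94(2+16\alpha Nb^2)/n^2$. ∎

## 4. Utility analysis

### 4.1 Releasing all the heads

**Lemma 4.1** (Risk of the Gibbs law). If $N\ge b$, then $\mathbb E_{\pi_{\mathcal D}}\mathcal L_{\mathcal D}(w(\theta))-\mathcal L_{\mathcal D}^*\le C(\log p)/b$.

In the two theorems below, $c$ is a small absolute constant and we assume that the stated value of $b$ is at least $1$. Otherwise the risk bounds hold trivially for the output $w=0$.

**Theorem 4.1** (Utility of the last iterate). Let $\alpha\ge2$ and $\varepsilon>0$, and set
$$b=c\min\Big\{\Big(\frac{\varepsilon n^2}\alpha\Big)^{1/4},\ \frac n\alpha\Big\},\qquad N=\lceil C_0b^2\rceil.$$
Run past burn-in, which takes $\mathrm{poly}(n,p)$ steps, Algorithm 1 is $(\alpha,\varepsilon)$-RDP and
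$$\mathbb E\,\mathcal L_{\mathcal D}(w(\theta_K))-\mathcal L_{\mathcal D}^*=O\Big(\log p\,\Big[\Big(\frac\alpha{\varepsilon n^2}\Big)^{1/4}+\frac\alpha n\Big]\Big).$$

*Proof.* Privacy follows from Theorem 3.1. By Lemma 3.4 and Pinsker's inequality, $\theta_K$ is within total variation $1/n$ of $\pi_{\mathcal D}$. The oscillation of $\mathcal L_{\mathcal D}$ on $\mathcal C$ is at most $2$, so Lemma 4.1 bounds the excess risk by $C(\log p)/b+2/n$. ∎

### 4.2 Releasing a few heads

Lemma 3.1 requires about $b^2$ heads, but about $b$ heads are enough for accuracy. We can therefore train a wide model and publish only its first $r$ heads, with weights $w^{(r)}(\theta)=\frac1r\sum_{a\le r}\phi(u_a)$. González et al. (2024) use a related idea when they privatize mirror descent by sampling vertices.

**Lemma 4.2** (Partial release). Let $\alpha\ge2$, $\alpha b^{3/2}\le n/96$, $r=\lceil b\rceil$ and $N=\lceil C_2p^2n^8\rceil$. Past burn-in, releasing the first $r$ heads of $\theta_K$ is $(\alpha,C\alpha b^3/n^2)$-RDP, and $\mathbb E\,\mathcal L_{\mathcal D}(w^{(r)}(\theta_K))-\mathcal L_{\mathcal D}^*\le C(\log p)/b$.

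Choosing $b$ gives the following result.

**Theorem 4.2** (Optimal utility). With $b=c\min\{(\varepsilon n^2/\alpha)^{1/3},(n/\alpha)^{2/3}\}$, the release of Lemma 4.2 takes $\mathrm{poly}(n,p)$ steps, is $(\alpha,\varepsilon)$-RDP, and has expected excess risk
$$O\Big(\log p\,\Big[\Big(\frac\alpha{\varepsilon n^2}\Big)^{1/3}+\Big(\frac\alpha n\Big)^{2/3}\Big]\Big).$$

Now take $\varepsilon=\epsilon/2$ and $\alpha=1+2\log(1/\delta)/\epsilon$ in Proposition 2.1.

**Corollary 4.1** (Utility under $(\epsilon,\delta)$-differential privacy). For $\delta\le1/2$ and $\epsilon\le2\log(1/\delta)$, the full and partial releases are $(\epsilon,\delta)$-differentially private, with respective excess risks
$$O\Big(\log p\,\Big[\frac{\log^{1/4}(1/\delta)}{\sqrt{n\epsilon}}+\frac{\log(1/\delta)}{n\epsilon}\Big]\Big)\qquad\text{and}\qquad O\Big(\log p\,\Big(\frac{\log(1/\delta)}{n\epsilon}\Big)^{2/3}\Big).$$

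At constant $\epsilon$, the first bound matches the non-private statistical rate $\sqrt{(\log p)/n}$ up to logarithms. The second matches, up to logarithms, the high-dimensional lower bound for all private algorithms, which already holds for the square loss (Talwar et al., 2015; see also Asi et al., 2021).

## 5. Application to logistic regression: comparison with DP-SGD

For the logistic loss and i.i.d. records, the empirical and population risks differ by $O(\sqrt{(\log p)/n})$ in expectation, uniformly on $\mathcal C$ (Kakade et al., 2008). At fixed privacy parameters, DP-SGLD thus reaches any fixed excess population risk with $O(\log^2p)$ records, or $O(\log^{3/2}p)$ with partial release.

We compare it with a class that contains DP-SGD on every architecture.

**Definition 5.1** (Noisy-sum algorithm). In each of finitely many rounds, the algorithm uses its past observations and its own randomness to choose a batch size $m_t$, a noise level $z_t>0$ and a vector-valued function $\psi_t$ of one record. It observes
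$$o_t=\sum_{i\in\mathcal B_t}\psi_t(x_i)+\mathcal N(0,z_t^2I),$$
where $\mathcal B_t$ is a fresh uniform subset of size $m_t$. It then outputs any predictor $\hat f:\mathbb R^p\to\mathbb R$. Its *transcript* is $(m_t,z_t,\psi_t,o_t)_t$.

Under $\mathbb P_j$, let $\mathbf x$ be uniform on $\{\pm1\}^p$ and let $y\in\{\pm1\}$ follow the logistic model with weights $e_j$.

**Theorem 5.1** (Lower bound without hidden state). Let $p\ge16$, and suppose a noisy-sum algorithm satisfies one of the following conditions.

- **(a)** Always $\|\psi_t\|_2\le1$ and $\sum_tm_t^2/(nz_t)^2\le\varepsilon$, where $n^2\varepsilon\le p/8$.
- **(b)** Always $m_t=n$, and the transcript is $(\alpha,\varepsilon)$-RDP, where $n^2\varepsilon\le p/8$.
- **(c)** Always $\|\psi_t\|_2\le1\le z_t$, and the transcript is $(\alpha,\varepsilon)$-RDP, where $n^3\varepsilon\le p/8$.

Then there is $j$ such that, on $n$ records from $\mathbb P_j$, the population logistic risk of $\hat f$ exceeds that of $e_j$ by at least $0.06$ with probability at least $1/2$.

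Case (a) covers composition of worst-case Rényi bounds at any order $\alpha\ge2$. Indeed, if one record is mapped to a unit vector and all others, including its replacement, to zero, then one round already has
$$R_2=\log\big(1+(m_t/n)^2(e^{1/z_t^2}-1)\big)\ge m_t^2/(nz_t)^2.$$
Cases (b) and (c) concern the actual privacy of the transcript, whatever accountant is used.

The proof adapts the planted-coordinate argument of Braverman et al. (2016). Cheu and Ullman (2021) proved a similar $\sqrt p$ bound for selection in the pan-private and shuffle models. Noisy mirror descent attains the bound in (a) up to logarithms (Asi et al., 2021).

*Table 1. Records needed for expected excess population risk $0.01$ at fixed $(\alpha,\varepsilon)$.*

| Method | What is protected | Records |
|---|---|---|
| DP-SGD with composition, any architecture | all iterates | $\Omega(\sqrt p)$ |
| DP-SGLD | last iterate | $O(\log^2p)$ |
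| DP-SGLD | $r$ heads of the last iterate | $O(\log^{3/2}p)$ |

DP-SGLD is itself a noisy-sum algorithm. It escapes Theorem 5.1 only because its transcript need not be private.

## 6. Conclusion

With its trajectory hidden, noisy SGD is a polynomial-time private learner with optimal rates over the $\ell_1$ ball, up to logarithms, and it needs exponentially fewer records than DP-SGD. The result is theoretical: the exponent in (2) is large and has not been optimized, and privacy is proved only after burn-in. Whether a comparable gain appears at practical step sizes remains open.

## A. (Proofs) Privacy analysis

### A.1 Proof of Lemma 3.1

We use the discrete Bochner method of Boudou et al. (2006), which Kondratiev et al. (2013) applied to positive definite interactions.

Let $U=bNF(w(\theta))$ and $Q_af=f-\mathbb E[f\mid u_{a'},\,a'\ne a]$. Each $Q_a$ is an orthogonal projection on $L^2(\pi_F)$, with $\|Q_af\|^2=\mathbb E\operatorname{Var}_af$. The kernel of $Q=\sum_aQ_a$ consists of the constants, because $\pi_F$ is equivalent to a product measure. By the spectral theorem, it suffices to prove
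$$\|Qf\|^2\ge\tfrac12\langle f,Qf\rangle=\tfrac12\sum_a\|Q_af\|^2.\tag{3}$$

Given $\theta$, let $c_a$ be the conditional law of head $a$ given the others. Let $\delta_af(s)$ be the change in $f$ when $u_a$ is replaced by $s$, and put $A_a=\int|\delta_af|\,dc_a$. Then $Q_af=-\int\delta_af\,dc_a$ and $\mathbb EA_a^2\le2\|Q_af\|^2$.

*Symmetrization.* Fix $a\ne a'$ and condition on the other heads. Let $\mu(s,t)$ be the density of $(u_a,u_{a'})$, let $\mu_1,\mu_2$ be its marginals, and let $\kappa(s,t)=\mu(s,t)/(\mu_1(s)\mu_2(t))$. The weight
$$\mu(s_0,t_0)\,\mu(s|t_0)\,\mu(t|s_0)\,\kappa(s,t)=\frac{\mu(s_0,t_0)\mu(s,t_0)\mu(s_0,t)\mu(s,t)}{\mu_1(s_0)\mu_1(s)\mu_2(t_0)\mu_2(t)}$$
is invariant under $s_0\leftrightarrow s$ and under $t_0\leftrightarrow t$. The sum of $(f(s,t_0)-f(s_0,t_0))(f(s_0,t)-f(s_0,t_0))$ over the four resulting symmetries is
$$\big(f(s,t)-f(s,t_0)-f(s_0,t)+f(s_0,t_0)\big)^2\ge0.$$
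Consequently,
$$\langle Q_af,Q_{a'}f\rangle\ge\mathbb E\iint(1-\kappa(s,t))\,\delta_af(s)\,\delta_{a'}f(t)\,c_a(ds)\,c_{a'}(dt).\tag{4}$$

*Expansion of $\kappa$.* We have $1/\kappa(s,t)=\iint e^J\mu(ds',dt')$, where
$$J=U(s,t)-U(s,t')-U(s',t)+U(s',t').$$
This second difference is an average of $\frac bN\nabla^2F[\phi(s)-\phi(s'),\phi(t)-\phi(t')]$ over points of $\mathcal C$ within $\ell_1$ distance $4/N$ of $w(\theta)$. With $H=\frac bN\nabla^2F(w(\theta))$, regularity gives
$$|J|\le8b/N,\qquad J=H[\phi(s)-\phi(s'),\phi(t)-\phi(t')]+O(b/N^2).$$
In particular, $\kappa=1+O(b/N)$ uniformly. The density of $\mu$ relative to $c_a\otimes c_{a'}$ is $\kappa(s',t')/(\kappa(s',u_{a'})\kappa(u_a,t'))$, which is also $1+O(b/N)$. Writing $\bar\phi_a=\int\phi\,dc_a$, we obtain
$$1-\kappa(s,t)=H[\phi(s)-\bar\phi_a,\phi(t)-\bar\phi_{a'}]+O(b^2/N^2).\tag{5}$$

*Summation.* Put $\xi_a=\int(\phi-\bar\phi_a)\,\delta_af\,dc_a$, so that $\|\xi_a\|_1\le2A_a$. The bounds on $\nabla^2F$ give
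$$\sum_{a\ne a'}H[\xi_a,\xi_{a'}]=H\Big[\sum_a\xi_a,\sum_a\xi_a\Big]-\sum_aH[\xi_a,\xi_a]\ge-\Big(\frac18+\frac{8b}N\Big)\sum_aA_a^2.$$
Summed over all pairs, the errors in (5) contribute at most $C(b^2/N)\sum_aA_a^2$. By (4),
$$\|Qf\|^2\ge\Big(\frac34-\frac{Cb^2}N\Big)\sum_a\|Q_af\|^2,$$
which gives (3) when $C_0$ is large. The last assertion of the lemma follows from $\operatorname{Var}_af\le t^2/4$. ∎

### A.2 Proof of Lemma 3.3

After reordering the vertices and subtracting a constant, the potential is $V=\sum_jz_j\omega_j$, with $z_1=0$ and $0\le z_j\le2b$. We work with the unnormalized measure $\nu=e^{-V}\gamma$. Note that
$$\partial_jV=S\omega_j(z_j-V),\qquad\sum_j\partial_jV=0,\qquad\partial_1V\le0,\qquad2bSPe^{-S}\le\tfrac14.$$
Let $L=\sqrt{2\log(4P)}\ge2$ and $\Omega=(-\infty,L+1]^P$.

*Step 1: reduction to $\Omega$.* This step is a variant of the Lyapunov method of Bakry et al. (2008). Define the Lipschitz function $\chi:\mathbb R\to[0,1]$ by
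$$\chi(t)=\begin{cases}e^{-L^2/2}(1+t)_+,&t\le0,\\ e^{(t^2-L^2)/2},&0\le t\le L,\\ 1,&t\ge L.\end{cases}$$
Then $t\chi(t)-\chi'(t)$ is at least $-1/(2P)$ almost everywhere, and at least $L$ for $t>L$. Integration by parts gives
$$\int f^2\,\Gamma\,d\nu=2\int f\sum_j\chi(u_j)\partial_jf\,d\nu,\tag{6}$$
where, using $\sum_j\partial_jV=0$,
$$\Gamma=\sum_j\big(u_j\chi(u_j)-\chi'(u_j)\big)+\sum_j(\chi(u_j)-1)\partial_jV.$$
The second sum is at most $2bS\sum_{j:u_j<L}\omega_j$ in absolute value. This is at most $2bS$ everywhere, and at most $2bSPe^{-S}\le1/4$ outside $\Omega$. Hence $\Gamma\ge1-3bS\,\mathbf 1_\Omega$.

The right side of (6) is at most $\frac12\int f^2d\nu+2P\int\|\nabla f\|^2d\nu$. Therefore
$$\int f^2d\nu\le6bS\int_\Omega f^2d\nu+4P\int\|\nabla f\|^2d\nu.\tag{7}$$

*Step 2: the inequality on $\Omega$.* Let $I=[L+2,L+3]$ and $A=I\times(-\infty,L+1]^{P-1}$. Subtract a constant from $f$ so that $\int_Af\,d\gamma=0$. The set $A$ is convex and $V\le1$ on it, so
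$$\int_Af^2d\gamma\le e\int\|\nabla f\|^2d\nu.$$
For $(t,u')\in\Omega$, Cauchy–Schwarz gives
$$f(t,u')^2\le2\int_If(s,u')^2ds+2(L+3-t)\int_t^{L+3}(\partial_1f(s,u'))^2ds.\tag{8}$$

Let $\gamma_1$ be the standard normal density, and set $\Lambda=(L+4)/\gamma_1(L+3)\le P^C$. For all $s\le L+3$,
$$\int_{-\infty}^s(L+3-t)\gamma_1(t)\,dt\le\Lambda\gamma_1(s).$$
Indeed, the left side is at most $(2L+7)\gamma_1(s)$ for $s\le0$, and at most $L+4$ for $0\le s\le L+3$.

Now integrate (8) against $\nu$ on $\Omega$. Use $e^{-V}\le1$ in the first term, and $e^{-V(t,u')}\le e^{-V(s,u')}$ for $t\le s$ in the second. This yields
$$\int_\Omega f^2d\nu\le\frac2{\gamma_1(L+3)}\int_Af^2d\gamma+2\Lambda\int(\partial_1f)^2d\nu\le4\Lambda\int\|\nabla f\|^2d\nu.$$
By (7), the Poincaré constant is at most $24bS\Lambda+4P\le(Pb)^C$. ∎

### A.3 Proof of Lemma 3.4

Given the other heads, let $w_{-a}=w(\theta)-\phi(u_a)/N\in\mathcal C$. Up to a constant, the conditional potential of $u_a$ is $b\langle\nabla\mathcal L_{\mathcal D}(w_{-a}),\phi(u_a)\rangle$ plus a remainder in $[0,b/(2N)]$. Lemmas 3.1 and 3.3 thus show that $\pi=\pi_{\mathcal D}$ has Poincaré constant at most $(Pb)^C$.

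Set $U_i=bN\ell(w(\theta),x_i)$, and let $U$ and $U_{\mathcal B}$ be the averages over the dataset and over a batch. Choose $M=(npN)^C$ that bounds $d$, the Poincaré constant, and the oscillation, gradient norm and Hessian norm of each $U_i$. With $h=\lambda\eta=1-e^{-s}$, the update is
$$\theta_{k+1}=e^{-s}\theta_k-(1-e^{-s})\nabla U_{\mathcal B_k}(\theta_k)+\sqrt{1-e^{-2s}}\,Z_k,\qquad Z_k\sim\gamma.$$
For any choice of batches, $\theta_k$ is a standard Gaussian vector plus a vector of norm at most $M$. Hence
$$\mathbb Ee^{\|\theta_k\|^2/16}\le e^{M^2}.\tag{9}$$
The same bound holds under $\pi$, since $d\pi/d\gamma\le e^M$.

Let $T$ be a multiple of $s$, chosen in Step 1, and let $\mu$ be the law of $\theta_{K-T/s}$. Starting from $\mu$, define three laws:

- $\mu_1=\mathrm{law}(\theta_K)$ is obtained by $T/s$ minibatch steps;
- $\mu_2$ is obtained by $T/s$ full-batch steps;
- $\mu_3=\mu\mathsf P_T$, where $\mathsf P_t$ is the semigroup of $dX=-(X+\nabla U(X))\,dt+\sqrt2\,dW$.

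Put $q=4n$ and $\iota=1/(7n^2)$. By (1), it suffices to bound $\bar R_q$ by $\iota$ for the pairs $(\mu_3,\pi)$, $(\mu_2,\mu_3)$ and $(\mu_1,\mu_2)$. For this we bound the moments of order $\beta\in\{q,1-q\}$ of each likelihood ratio by $1+\iota$. The scheme follows Ganesh and Talwar (2020) and Chewi et al. (2022), and Step 3 uses a cancellation exploited by Das et al. (2023).

*Step 1: the diffusion forgets $\mu$.* Let $\bar q=2q+1$ and $t_0=16\bar q^2$. If $X$ starts at $x$, the process
$$Y_t=X_t+(1-t/t_0)e^{-t}(x'-x)$$
starts at $x'$ and equals $X$ at time $t_0$. Its drift differs from the Langevin drift at $Y_t$ by at most $2M+\|x-x'\|/t_0$. Girsanov's theorem gives
$$(\bar q-1)R_{\bar q}(\delta_x\mathsf P_{t_0}\|\delta_{x'}\mathsf P_{t_0})\le\frac{\bar q^2t_0}4\Big(2M+\frac{\|x-x'\|}{t_0}\Big)^2\le32\bar q^4M^2+\frac{\|x\|^2+\|x'\|^2}{16}.$$

Let $f_t=d(\mu\mathsf P_t)/d\pi$ and $G=34\bar q^4M^2$. Average over independent $x\sim\mu$ and $x'\sim\pi$, in both orders, using (9) and the joint convexity of $e^{(\bar q-1)R_{\bar q}}$. This gives $\int f_{t_0}^{\,j}d\pi\le e^G$ for $j\in\{\bar q,1-\bar q\}$. By data processing and convexity in $j$, the bound holds for all $t\ge t_0$ and all $j\in[1-\bar q,\bar q]$.

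The Poincaré inequality now gives $\|f_T-1\|_{L^2(\pi)}\le e^{G/2-(T-t_0)/M}$. Since $|f^\beta-1|\le q|f-1|(1+f^{\beta-1})$, Cauchy–Schwarz yields
$$\int f_T^\beta\,d\pi\le1+2q\,e^{G-(T-t_0)/M}.$$
This is at most $1+\iota$ for some $T\le(npN)^C$, with $C$ independent of $C_1$. Fix such a $T$. For large $C_1$, condition (2) ensures $K\ge T/s$.

*Step 2: discretization.* The full-batch chain is the process
$$dX_t=-(X_t+\nabla U(X_{ks}))\,dt+\sqrt2\,dW_t,\qquad ks\le t\le(k+1)s,$$
observed at multiples of $s$. Let $\Delta_t=\nabla U(X_t)-\nabla U(X_{ks})$, so that $\|\Delta_t\|\le2M$. By Girsanov's theorem and Cauchy–Schwarz, the $\beta$-th moment of the likelihood ratio of the diffusion to this process is at most
$$\Big(\mathbb E\exp\Big(q^2\int_0^T\|\Delta_t\|^2dt\Big)\Big)^{1/2}.\tag{10}$$

Consider the event that, in every step, $\|X_{ks}\|\le s^{-1/4}$ and $\sup_t\|\sqrt2\int_{ks}^te^{t'-ks}dW_{t'}\|\le s^{1/4}$. By (9) and the Gaussian maximal inequality applied to each coordinate, it fails with probability at most $(3T/s)e^{M^2-1/(16M\sqrt s)}$. On this event, $\|X_t-X_{ks}\|\le3s^{1/4}$. The expectation in (10) is therefore at most
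$$e^{9q^2M^2T\sqrt s}+\frac{3T}s\exp\Big(4q^2M^2T+M^2-\frac1{16M\sqrt s}\Big),$$
which is at most $1+\iota$ for large $C_1$.

*Step 3: minibatches.* Given the current iterate, the likelihood ratio of a minibatch step to a full-batch step is
$$\varrho=\mathbb E_\xi\,e^{\langle\xi,Z\rangle-\|\xi\|^2/2},\qquad\xi=\frac{h(\nabla U-\nabla U_{\mathcal B})}{\sqrt{2h-h^2}},\qquad Z\sim\gamma.$$
Here $\mathbb E\xi=0$ and $\|\xi\|\le\zeta:=2M\sqrt h\le1/q$. Thus $\mathbb E\varrho=1$ and, for an independent copy $\xi'$,
$$\mathbb E(\varrho-1)^2=\mathbb Ee^{\langle\xi,\xi'\rangle}-1\le\zeta^4.$$
Jensen's inequality gives $\mathbb E\varrho^j\le\max\{1,e^{j(j-1)\zeta^2/2}\}\le C$ for $|j|\le8q$. By Taylor's formula and Hölder's inequality,
$$\mathbb E\varrho^\beta-1\le q^2\,\mathbb E\big[(\varrho-1)^2(1+\varrho^{\beta-2})\big]\le q^2\zeta^3\Big(\mathbb E\big[(\varrho-1)^2(1+\varrho^{\beta-2})^4\big]\Big)^{1/4}\le Cq^2\zeta^3.$$
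Conditioning successively over the $T/s$ steps bounds the moment of the path likelihood ratio by $\exp(Cq^2M^3T\sqrt h)$. This is at most $1+\iota$ for large $C_1$. ∎

## B. (Proofs) Utility analysis

We use Maurey's argument. If $Y_1,\dots,Y_r\in\mathcal C$ are i.i.d. with mean $y$, then
$$\mathbb E\,\mathcal L_{\mathcal D}\Big(\frac1r\sum_aY_a\Big)\le\mathcal L_{\mathcal D}(y)+\frac2r.\tag{11}$$
To see this, replace the $r$ copies of $y$ by the $Y_a$ one at a time. Each first-order term has mean zero, and each remainder is at most $\frac12(2/r)^2$.

### B.1 Proof of Lemma 4.1

With $L$ as in A.2, let $A_j=\{u:u_j\ge L+1,\ u_i\le L\text{ for }i\ne j\}$. Then $\gamma(A_j)\ge\frac34\gamma_1(L+2)\ge P^{-C}$. On $A_j$ we have $\|\phi-v_j\|_1\le2Pe^{-S}\le1/b$.

Write a minimizer of $\mathcal L_{\mathcal D}$ as a convex combination $w^*=\sum_jt_jv_j$, and let $\nu=\sum_jt_j\,\gamma(\cdot\mid A_j)$. Then $\mathrm{KL}(\nu\|\gamma)\le C\log P$ and $\|\mathbb E_\nu\phi-w^*\|_1\le1/b$.

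The Gibbs law minimizes $\mu\mapsto bN\,\mathbb E_\mu\mathcal L_{\mathcal D}(w(\theta))+\mathrm{KL}(\mu\|\gamma)$. Comparing it with $\nu^{\otimes N}$ and using (11),
$$\mathbb E_{\pi_{\mathcal D}}\mathcal L_{\mathcal D}(w(\theta))\le\mathcal L_{\mathcal D}^*+\frac1b+\frac2N+\frac{C\log P}b.\qquad∎$$

### B.2 Proof of Lemma 4.2

Note that $b\le r\le n$, and take $C_2\ge C_0$. Let $\bar w=\mathbb E_{\pi_{\mathcal D}}w(\theta)$, $g=\nabla\mathcal L_{\mathcal D}(\bar w)$ and $y=\mathbb E_{\nu_g}\phi$.

*Step 1: the released heads are almost i.i.d.* Condition on the last $N-r$ heads, and let $w_-=\frac1N\sum_{a>r}\phi(u_a)$. Up to a constant, the potential of the first $r$ heads differs from $b\langle g,\sum_{a\le r}\phi(u_a)\rangle$ by at most $br(\|w_--\bar w\|_1+r/N)$. Their marginal density relative to $\nu_g^{\otimes r}$ therefore lies between $e^{-\mathbb EX}$ and $\mathbb Ee^X$, where
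$$X=2br\big(\|w(\theta)-\bar w\|_1+2r/N\big).$$

By Lemma 3.1, each coordinate of $w(\theta)$ has variance at most $2/N$. Thus $\mathbb EX\le2n^2(p\sqrt{2/N}+2n/N)$.

Changing one head changes $X$ by at most $4n^2/N$. For $0<t\le1$ and $\zeta=8n^4/N$, Lemma 3.1 applied to $e^{tX/2}$ gives
$$(1-\zeta t^2)\,\mathbb Ee^{tX}\le(\mathbb Ee^{tX/2})^2.$$
Iterating over $t=1,\frac12,\frac14,\dots$, as in Aida and Stroock (1994), gives $\log\mathbb Ee^X\le\mathbb EX+4\zeta$.

For large $C_2$, the density is thus between $e^{-1/n^2}$ and $e^{1/n^2}$. By exchangeability, $\bar w=\mathbb E\phi(u_1)$, so $\|y-\bar w\|_1\le2/n^2$.

*Step 2: stability of one head.* Define $g'$ and $y'$ in the same way for a neighbor $\mathcal D'$. By Step 1,
$$g-g'=H(y-y')+\xi,\qquad\|\xi\|_\infty\le6/n,$$
where $H$ is the average of $\nabla^2\mathcal L_{\mathcal D}$ over the segment $[y',y]$. The matrix $H$ is positive semidefinite, with diagonal entries at most $1$.

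Let $B=H[y-y',y-y']$ and
$$J=\mathrm{KL}(\nu_g\|\nu_{g'})+\mathrm{KL}(\nu_{g'}\|\nu_g)=-b\langle g-g',y-y'\rangle.$$
Pinsker's inequality gives $\|y-y'\|_1\le\sqrt J$, so $J+bB\le(6b/n)\sqrt J$. Hence $J\le36b^2/n^2$ and $B\le36b/n^2$. Cauchy–Schwarz for the form $H$ then gives
$$\|g-g'\|_\infty\le\sqrt B+6/n\le12\sqrt b/n.$$

Put $q=4\alpha$ and $\varrho=d\nu_g/d\nu_{g'}$. We have shown that $|\log\varrho|\le24b^{3/2}/n\le1/q$. In this range $(\varrho-1)^2\le2(\varrho-1)\log\varrho$, so Taylor's formula gives
$$\mathbb E_{\nu_{g'}}\varrho^q\le1+\tfrac e2\,q(q-1)\,\mathbb E_{\nu_{g'}}(\varrho-1)^2\le1+e\,q(q-1)J.$$
Therefore $R_q(\nu_g\|\nu_{g'})\le100qb^2/n^2$.

*Step 3: conclusion.* By Steps 1 and 2, the $r$-head marginals of $\pi_{\mathcal D}$ and $\pi_{\mathcal D'}$ satisfy $\bar R_q\le(100qrb^2+3)/n^2$. Lemma 3.4, data processing and (1) give the privacy bound.

For utility, Lemma 3.4, Step 1 and (11) give
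$$\mathbb E\,\mathcal L_{\mathcal D}(w^{(r)}(\theta_K))\le\mathcal L_{\mathcal D}(\bar w)+\frac2r+\frac Cn.$$
Jensen's inequality and Lemma 4.1 complete the proof. ∎

## C. (Proofs) Application to logistic regression

We prove Theorem 5.1.

*Step 1: splitting the noise.* Generate $o_t$ as the sum of the messages $\psi_t(x_i)+\mathcal N(0,z_t^2I/m_t)$ for $i\in\mathcal B_t$, with independent noises. Let $Y$ consist of all batches, all messages and the algorithm's randomness. For neighbors differing in record $i$, put $\Delta_t=\psi_t(x_i)-\psi_t(x_i')$. The chain rule gives
$$\mathrm{KL}(Y_{\mathcal D}\|Y_{\mathcal D'})=\mathbb E_{\mathcal D}\sum_t\frac{m_t^2\|\Delta_t\|^2}{2nz_t^2}.$$
Let $\mathcal I$ be the supremum of this quantity over neighbors.

In case (a), $\mathcal I\le2n\varepsilon$. In case (b), the quantity is $n$ times the KL divergence between the transcripts, so $\mathcal I\le n\varepsilon$.

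In case (c), condition on the past and on the current query. By Hoeffding's inequality for sampling without replacement, every unit projection of $o_t$ is subgaussian with variance proxy $z_t^2+m_t\le2nz_t^2$. The means of $o_t$ under the two datasets differ by $(m_t/n)\Delta_t$. By the Donsker–Varadhan formula, round $t$ contributes at least $m_t^2\|\Delta_t\|^2/(4n^3z_t^2)$ to the divergence between the transcripts. Hence $\mathcal I\le2n^2\varepsilon$.

In all three cases, $n\mathcal I\le p/4$.

*Step 2: most coordinates are undetectable.* Let $\mathbb P_0$ be uniform on $\{\pm1\}^{p+1}$ and let $\tau=\tanh(1/2)<1/2$. For one record, $d\mathbb P_j/d\mathbb P_0=1+\tau y\mathbf x_j$. Under $\mathbb P_0$, the signs $s_{ij}=y_i\mathbf x_{ij}$ are independent and uniform. Set $M_{ij}=\mathbb E_0[s_{ij}\mid Y]$.

The likelihood of $Y$ factorizes over the records, so the records remain independent given $Y$. The likelihood ratio of $Y$ under $\mathbb P_j$ and $\mathbb P_0$ is therefore $\prod_i(1+\tau M_{ij})$.

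We use $\mathbb E_0M_{ij}=0$, the bound $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, and Pinsker's inequality. With mutual information computed under $\mathbb P_0$, they give
$$\mathrm{KL}(\mathbb P_0^Y\|\mathbb P_j^Y)\le\tau^2\sum_i\mathbb E_0M_{ij}^2\le\frac12\sum_iI(s_{ij};Y).$$
By independence and the convexity of KL,
$$\sum_jI(s_{ij};Y)\le I(x_i;Y)\le I(x_i;Y\mid x_{-i})\le\mathcal I.$$
The average over $j$ of the divergences is thus at most $n\mathcal I/(2p)\le1/8$. The average total variation distance is at most $1/4$.

*Step 3: a predictor is good for few coordinates.* Let $G$ be the set of $j$ for which the risk of $\hat f$ under $\mathbb P_j$ is at most $\log2-0.05$. Suppose $G$ is nonempty. Under the uniform mixture of the $\mathbb P_j$ with $j\in G$, we have $\mathbb E[y\mid\mathbf x]=\frac\tau{|G|}\sum_{j\in G}\mathbf x_j$.

Logistic risk is at least the conditional entropy of the label, which here is at least $\log2-\tau^2/|G|$. Hence $|G|\le\tau^2/0.05<5$, that is, $|G|\le4$. By Step 2,
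$$\frac1p\sum_j\mathbb P_j(j\in G)\le\frac4p+\frac14\le\frac12.$$
So for some $j$, with probability at least $1/2$, the risk of $\hat f$ exceeds $\log2-0.05$. The risk of $e_j$ under $\mathbb P_j$ is $\log(1+e^{-1})+1/(1+e)<\log2-0.11$, which proves the theorem. ∎
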